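# Private Width Approximation with an Optimal Number of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points on a grid of granularity $\tau$ in $[0,1]^d$, the pure $\varepsilon$-differentially private algorithm of Hale and Sheffet finds a slab whose width is within a factor $1+\gamma$ of the width of the data. For constant $\gamma$ and constant failure probability $\beta$, the slab misses $\tilde O(d^4\log^2(1/\tau)/\varepsilon)$ points, and the running time grows as $n^{d+1}$.

We reduce the number of missed points to $O\big(\frac{d^2}{\varepsilon}\log\frac d\tau+\frac d\varepsilon\log\frac1{\gamma\beta}\big)$. Our algorithm takes $d^{O(d)}\gamma^{-(d-1)/2}\cdot n\cdot\mathrm{poly}(\frac1\varepsilon,\log\frac1{\tau\gamma\beta})$ arithmetic operations. We prove that the number of missed points is optimal among pure private algorithms when $\tau\le c/d^2$, for an absolute constant $c$, and $\gamma\beta\ge\tau^d$. For $\tau\le c/d^2$ and $\gamma\ge\tau^{d/4}$ we also determine the optimal number of outliers when only the value of the width is released. The main tool is a private fattening procedure that runs in polynomial time in every dimension.

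**Keywords and phrases** Differential privacy, computational geometry, width approximation, lower bounds

## 1 Introduction

A *slab* is the region between two parallel hyperplanes, and the *width* $w^*(P)$ of a point set $P$ is the least width of a slab containing it. One point can change the width drastically, so a differentially private (DP) algorithm must be allowed to ignore some points. Following Hale and Sheffet [14], we call $\tilde w$ a *$(\gamma,\Delta)$-approximation* if $\tilde w\le(1+\gamma)w^*(P)$ and some slab of width at most $\tilde w$ contains all but $\Delta$ points of $P$. A harder task is to release such a slab.

**Non-private algorithms.** Duncan, Goodrich and Ramos [9] and Chan [4] approximate the width by solving one linear program (LP) for each of about $\gamma^{-(d-1)/2}$ directions. In fixed dimension this takes time linear in $n$.

**The setting.** Throughout, $d\ge2$, $1/\tau\ge2$ is an integer, and $P$ is a multiset of $n$ points of $\mathcal G=\{0,\tau,\dots,1\}^d$. We take $\varepsilon,\gamma\in(0,1]$ and $\beta\in(0,1/2]$. Running times count real arithmetic operations and draws from standard distributions. Put $D=d+1$ and
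$$\ell=\ell_0+\Big\lceil D\ln\frac D\tau+\ln\frac1{\gamma\beta}\Big\rceil ,$$
where $\ell_0$ is a sufficiently large absolute integer constant.

**Our contribution.** The main theorem of [14] releases a slab that misses
$$O\Big(\frac{d^4}\varepsilon\log^2\frac d\tau\,\log\frac{\log(d/\tau)}\beta+\frac d\varepsilon\log\frac1{\gamma\beta}\Big)$$
points. Its running time, even for the value alone, contains the factor $\gamma^{-(d+1)/2}n^{d+1}$. We improve both the number of missed points and these exponents.

▶ **Theorem 1.** *There are $\varepsilon$-DP algorithms, running in time $d^{O(d)}\gamma^{-(d-1)/2}\cdot n\cdot(\ell/\varepsilon)^{O(1)}$, that with probability at least $1-\beta$ output*

*(a) a $(\gamma,\Delta)$-approximation of the width, where $\Delta=O\big(\frac1\varepsilon\log\frac{d\log(1/\tau)}{\gamma\beta}\big)$;*

*(b) a slab of width at most $(1+\gamma)w^*(P)$ that contains all but $\Delta'$ points, where*
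$$\Delta'=O\Big(\frac{d\ell}{\varepsilon}\Big)=O\Big(\frac{d^2}\varepsilon\log\frac d\tau+\frac d\varepsilon\log\frac1{\gamma\beta}\Big).$$

The exponent of $\ell/\varepsilon$ is an absolute constant, which we have not optimized. The bound on $\Delta$ in (a) is smaller than the one stated in [14], but the proof there already gives it. What is new in (a) is the running time.

Hale and Sheffet ask whether their outlier bounds can be matched by lower bounds. We give lower bounds that match Theorem 1.

▶ **Theorem 2.** *There is an absolute constant $c>0$ such that the following hold whenever $\tau\le c/d^2$.*

*(a) If $\gamma\ge\tau^{d/4}$, an $\varepsilon$-DP algorithm that outputs a $(\gamma,\Delta)$-approximation with probability $1-\beta$ on every input has $\Delta=\Omega\big(\frac1\varepsilon\log\frac{d\log(1/\tau)}{\gamma\beta}\big)$.*

*(b) Suppose that, on every input of width $0$, an $\varepsilon$-DP algorithm outputs with probability $1/2$ a hyperplane containing all but $\Delta'$ points. Then $\Delta'=\Omega\big(\frac{d^2}\varepsilon\log\frac1\tau\big)$.*

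Part (b) applies to every finite approximation factor. It shows that Theorem 1(b) is optimal when $\tau\le c/d^2$ and $\gamma\beta\ge\tau^d$.

One motivation in [14] for finding a thin direction is to "fatten" the data. We work in the opposite order: we fatten first, and then search for the slab at low precision. Write $\bar p=(p,1)\in\mathbb R^D$, $\|y\|_A^2=y^\top Ay$, and $h(u)=\max_{p\in P}|u\cdot\bar p|$.

▶ **Theorem 3.** *There is an $\varepsilon$-DP algorithm, running in time $n(\ell/\varepsilon)^{O(1)}$, that outputs a positive definite $D\times D$ matrix $H$ with $O(\ell)$-bit rational entries. With probability at least $1-\beta/4$,*

*(i) all but $O(d\ell/\varepsilon)$ points $p\in P$ are* covered, *meaning that $\|\bar p\|_H\le1$;*

*(ii) either $\det H>(D/\tau^2)^D$, or $\|u\|_{H^{-1}}\le\ell^{15}h(u)$ for all $u\in\mathbb R^D$.*

In the first case of (ii), the covered points lie on a hyperplane. In the second, the ellipsoid $\{\|y\|_H\le1\}$ shrunk by $\ell^{15}$ lies in the convex hull of the points $\pm\bar p$.

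The algorithm repeatedly stretches space along a random vector that is nearly orthogonal to most of the data. Three facts drive the analysis.

- The privacy cost of a step is proportional to the gain in $\ln\det H$ that it guarantees, and a total gain of $O(\ell)$ suffices.
- A single set of $O(d\ell/\varepsilon)$ points accounts for the outliers of all steps, so the losses do not accumulate (Lemma 11(i)).
- The vector has a non-log-concave distribution, but this distribution is a mixture of Gaussians whose mixing law is log-concave in logarithmic coordinates. It can therefore be sampled in polynomial time.

**Organization.** Section 2 gives background. Section 3 derives Theorem 1 from Theorem 3 and a lemma on scores. These are proved in Sections 5 and 4, respectively. Section 6 proves Theorem 2, and Section 7 lists open problems.

**Related work.** We know of no private algorithm for the width of a general point set other than [14]. From that paper we take the plan of scoring regions of Chan's LPs and then narrowing down a region. Gao and Sheffet [13] treat the width of fat Tukey regions. Mahpud, Omer and Sheffet [22] approximate the John ellipsoid privately under a goodness assumption. The private LP solvers of Kaplan et al. [18], Ene et al. [11] and Chu and Zhang [7] also rescale space and track a volume, but they satisfy only $(\varepsilon,\delta)$-DP. Chen, Sridharan and Steurer [6] obtain efficient pure DP algorithms for other non-convex problems by sampling sketches of convex relaxations.

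Several of our ingredients are known. Algorithm 1 is a version of the shifted inverse mechanism [12]. Subsampling was used to speed up the private evaluation of monotone statistics in [3], and our analysis of it follows Clarkson's sampling argument [8]. Algorithm 3 is a variant of recursive private preconditioning [16], analyzed through an M-estimator of scatter [24]. Gaussian scale mixtures are classical [1], and the convexity of $\theta\mapsto\ln\det\sum_i e^{\theta_i}q_iq_i^\top$ is familiar from Brascamp–Lieb theory [2]. Repeating a private computation until a private test accepts it is an idea from [20]. The lower bounds are packing arguments [15].

## 2 Preliminaries

We often use $D\le\ell$, $\;D\ln\ell\le D\ln D+\ell\le2\ell$, and $e^{-\ell}\le e^{-\ell_0}\beta$.

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by adding a point. An algorithm is $\varepsilon$-DP if the probability of any event changes by a factor of at most $e^\varepsilon$ between neighbors. We use the Laplace mechanism, composition and group privacy [10]. We will prove $O(\varepsilon)$-DP with absolute constants, and rescaling $\varepsilon$ then gives the theorems.

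The *exponential mechanism* [25] with loss $f$ and parameter $\varepsilon$ picks one of $b$ candidates with probability proportional to $e^{-\varepsilon f}$. Changing every loss by at most $a$ changes each probability by a factor of at most $e^{2a\varepsilon}$. The *regret* $r=f(\text{output})-\min f$ satisfies
$$\mathbb E\,e^{\varepsilon r}\le b. \tag{1}$$

The following folklore fact removes small implementation errors.

▶ **Fact 4.** *Let an algorithm have outputs in a finite set $\mathcal Y$. Suppose that on every input it is within total variation distance $\delta$ of an $\varepsilon'$-DP algorithm, where $(1+e^{\varepsilon'})\delta\le\varepsilon'\zeta/|\mathcal Y|$. Then replacing its output, with probability $\zeta$, by a uniform element of $\mathcal Y$ makes it $\varepsilon'$-DP.*

Indeed, the probabilities $q,q'$ of an output on two neighbors satisfy $q\le e^{\varepsilon'}q'+(e^{\varepsilon'}-1)\zeta/|\mathcal Y|$, and the uniform part absorbs the last term. We call this step *purifying*. We always take $\zeta=e^{-\ell}$ and have $\ln|\mathcal Y|\le\ell^{O(1)}$, so $\ln(1/\delta)=(\ell/\varepsilon)^{O(1)}$ suffices.

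▶ **Fact 5** ([21], see also [23])**.** *Let $\phi$ be convex and $b$-Lipschitz on a cube of side $s$ in $\mathbb R^m$. The density proportional to $e^{-\phi}$ on the cube can be sampled within total variation distance $\delta$ using $\mathrm{poly}(m,bs,\log(1/\delta))$ operations and evaluations of $\phi$.*

### 2.2 Width of a Set

**Minimum possible width.** A subset of $\mathcal G$ that has positive width has width at least $w_{\min}=(\tau/d^2)^d$. Its convex hull contains a simplex of volume at least $\tau^d/d!$, whereas a slab of width $w$ meets the unit cube in volume at most $w\,d^{(d-1)/2}$.

**Chan's formulation.** A vector $u=(x,x_0)\in\mathbb R^D$ with $x\neq0$ describes the slab $\{y:|u\cdot\bar y|\le1\}$, of width $2/\|x\|$. A point $p$ *violates* $u$ if $|u\cdot\bar p|>1$.

Let $g=\gamma/7$, so that $(1+g)^3\le1+\gamma$. Fix a set $V$ of $d^{O(d)}\gamma^{-(d-1)/2}$ unit vectors such that every $x\in\mathbb R^d$ has $a\cdot x\ge\|x\|/(1+g)$ for some $a\in V$. Normalizing a grid on the faces of a cube gives such a set. Let $t_i=(1+g)^i$, and let $W=O(d\log(d/\tau)/\gamma)$ be the least integer with $t_W>2/w_{\min}$.

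Scaling and centering a direction of minimum width gives a vector $u^*=(x^*,x_0^*)$ that no point violates, with
$$\|x^*\|=\begin{cases}2/w^*(P)&\text{if }w^*(P)>0,\\(1+g)t_W&\text{otherwise,}\end{cases}\qquad |x_0^*|\le\sqrt d\,\|x^*\|.$$
Since $w^*(P)\le1$, we have $2\le\|x^*\|\le2t_W$.

### 2.3 Baseline

One could run the exponential mechanism over all slabs determined by $d+1$ grid points, but there are $\tau^{-\Theta(d^2)}$ of them. Alternatively, one could purify the solver of [11], whose bound on violated constraints contains a term $\frac{d^2}\varepsilon\log\frac1\delta$. With that many possible outputs, Fact 4 needs $\log(1/\delta)=\Omega(d^2\log(1/\tau))$, and the bound is again at least quartic in $d$.

## 3 Private Width Approximation Algorithms

Both algorithms ask how many points must be given up if $u$ is confined to a region. We replace this number by an average over subsamples, which is much cheaper to compute.

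▶ **Definition 6** (Cost and score)**.** *The* cost *$\mathrm{out}_P(R)$ of a polytope $R\subset\mathbb R^D$ is the least number of points of $P$ that violate a vector $u\in R$. It is $\infty$ if $R$ is empty. Given an integer cap $k\ge1$, put $\mathrm{out}^k_P=\min\{\mathrm{out}_P,k\}$ and*
$$\lambda=\frac1{140D},\qquad K=\frac D{\lambda^3},\qquad \rho=\min\Big\{1,\frac Kk\Big\}.$$
*Let $S$ contain each point of $P$ independently with probability $\rho$. The* score *of $R$ is*
$$\mathrm{sc}_P(R)=\mathbb E\min\{\mathrm{out}_S(R)/\rho,\;k\}.$$

▶ **Lemma 7.** *The score changes by at most $1$ between neighbors, does not decrease when $R$ shrinks, and satisfies*
$$\mathrm{out}^k_P(R)-\frac k{20D}\le\mathrm{sc}_P(R)\le\mathrm{out}^k_P(R).$$
*If $R$ is given by $O(D)$ inequalities, its score can be estimated to within $1$, with probability $1-\delta$, in time $d^{O(d)}\,n\cdot\mathrm{poly}(k,\log(1/\delta))$.*

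Fix a public parallelepiped $B\subset\mathbb R^D$, and let $R(a,t)=\{(x,x_0)\in B:a\cdot x\ge t\}$. With the cap $k_0=\lceil\frac8\varepsilon\ln\frac{8(W+1)}\beta\rceil$, define
$$s_i=\min_{a\in V}\mathrm{sc}_P(R(a,t_i)),\qquad 0\le i\le W.$$
This sequence is nondecreasing, and each term has sensitivity $1$.

**Algorithm 1** (Estimating the width). *Input:* $P$ and $B$.

1. For $j=1,\dots,k_0$, use binary search on estimates of the $s_i$ to find $i_j\in\{-1,\dots,W\}$ such that ($i_j=-1$ or $s_{i_j}\le j+1$) and ($i_j=W$ or $s_{i_j+1}>j-1$).
2. Put $\hat s_i=|\{j:i_j<i\}|$ for $0\le i\le W$, and $\hat s_{W+1}=k_0$.
3. Choose $i\in\{0,\dots,W\}$ by the exponential mechanism with parameter $\varepsilon$ and loss $\max\{\hat s_i-k_0/2,\;k_0/2-\hat s_{i+1}\}$. Purify, and return $i$.

▶ **Lemma 8.** *Algorithm 1 is $O(\varepsilon)$-DP and runs within the time bound of Theorem 1. If $u^*\in B$, then with probability $1-\beta/4$ both of the following hold.*

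- *$\mathrm{out}_P(R(a,t_i))<k_0$ for some $a\in V$.*
- *If $w^*(P)=0$ then $i=W$. Otherwise $2/t_i\le(1+g)^2w^*(P)$.*

**Proof.** Suppose all estimates are accurate, which fails with probability at most $\delta$. Then $\hat s_i$ counts every $j<s_i-1$ and no $j\ge s_i+1$. Hence $s_i-2\le\hat s_i\le s_i+1$.

*Privacy.* Accurate sequences $\hat s$ on two neighbors differ by at most $4$. So the algorithm conditioned on accuracy is $8\varepsilon$-DP, and Fact 4 applies.

*Utility.* We have $s_i=0$ whenever $t_i\le\|x^*\|/(1+g)$, and in particular $\hat s_0\le1$. The last index with $\hat s_i\le k_0/2$ has loss at most $0$. By (1), the chosen index has loss at most $k_0/8$ with probability $1-\beta/8$.

In that case $s_i\le5k_0/8+2$. By Lemma 7, some $R(a,t_i)$ has capped cost at most $5k_0/8+2+k_0/60<k_0$. If $i<W$, then also $s_{i+1}\ge3k_0/8-1>0$, so $t_{i+1}>\|x^*\|/(1+g)$. This is impossible when $w^*(P)=0$, and otherwise it gives $2/t_i\le(1+g)^2w^*(P)$. If $i=W$ and $w^*(P)>0$, then $2/t_i<w_{\min}\le w^*(P)$.

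*Runtime.* We estimate $O(k_0|V|\log W)$ scores. The loss is constant on each of $O(k_0)$ intervals, so Step 3 does not need to enumerate the indices. ◀

**Proof of Theorem 1(a).** Run Algorithm 1 with $B=[-3dt_W,3dt_W]^D$, which contains $u^*$. Return $2/t_i$ if $i<W$, and $0$ otherwise. By Lemma 8 the output is at most $(1+\gamma)w^*(P)$, and a slab of width at most $2/t_i$ misses fewer than $k_0$ points. If $i=W$, this slab is thinner than $w_{\min}$, so the points inside it have width $0$. ◀

### 3.1 Finding the Slab

Let $\kappa=\ell^{15}$. Given $H=LL^\top$, we use the coordinates $v=L^{-1}u$ and the box $B=\{Lv:\|v\|_\infty\le\kappa\}$. For a given $t$ we define a tree of regions with $D+7\le4D$ levels.

- The children of the root are the regions $R(a,t)$, for $a\in V$.
- In the next $D$ levels, the *coordinate levels*, we split the range of one coordinate of $v$ at a time into intervals of length $1/D$.
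- In each of the last six levels we split every coordinate range into $\lceil g^{-1/6}\rceil$ equal parts.

Each leaf has diameter at most $g$ in the coordinates $v$. The cost of a node is the least cost of its children, and we use this as the definition for the root.

**Algorithm 2** (Finding the slab).

1. Compute $H$ by Theorem 3.
2. If $\det H>(D/\tau^2)^D$, find a nonzero $z\in\mathbb Z^D$ minimizing $\|z\|_{H^{-1}}$, and return the hyperplane $\{y:z\cdot\bar y=0\}$.
3. Otherwise run Algorithm 1 with the box $B$, and put $t=t_i$.
4. Walk down the tree. Choose each child by the exponential mechanism, whose loss is the estimated score with cap $k=\lceil CD\ell/\varepsilon\rceil$ for a large constant $C$. Use parameter $\varepsilon/D$ on the coordinate levels and $\varepsilon$ on the other seven.
5. Purify the choice of leaf, take any $u'$ in it, and return $\{y:|u'\cdot\bar y|\le1+g\}$.

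If the leaf is empty, or the equation in Step 2 has no solution, we return a fixed hyperplane.

**Proof of Theorem 1(b).**

*Privacy.* Imagine that the estimates for all nodes are drawn in advance. With probability $1-\delta$ they are all accurate. Accurate estimates on two neighbors differ by at most $3$, so given accuracy the walk is $48\varepsilon$-DP. Fact 4 and composition finish the argument.

*Utility.* Assume the conclusions of Theorem 3. In Step 2, Minkowski's theorem gives $\|z\|^2_{H^{-1}}\le D(\det H)^{-1/D}<\tau^2$. A covered point then has $|z\cdot\bar p|<\tau$. Since $z\cdot\bar p\in\tau\mathbb Z$, the point lies on the returned hyperplane, which is a slab of width $0$.

Otherwise $\|u\|_{H^{-1}}\le\kappa h(u)$ for all $u$. This implies $w^*(P)>0$ and $u^*\in B$. By Lemma 8, with probability $1-\beta/4$ we have $2/t\le(1+g)^2w^*(P)$ and the root has cost below $k_0=O(\ell/\varepsilon)$.

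By Lemma 7, a step of the walk with regret $r$ raises the capped cost by at most $r+2+k/(20D)$. Consider a group of levels with a common parameter $\varepsilon'$ and branching factors $b_j$. Apply (1) at each level conditionally on the past, and then Markov's inequality. With probability $1-e^{-\ell}$, the total regret of the group is at most $(\sum_j\ln b_j+\ell)/\varepsilon'$.

For the coordinate levels, $\sum_j\ln b_j=D\ln(2\kappa D)=O(\ell)$. For the others, $\sum_j\ln b_j=O(D\log(D/\gamma))=O(D\ell)$. So the leaf has capped cost at most $O(D\ell/\varepsilon)+k/5$, which is less than $k$ when $C$ is large.

Hence the leaf contains a vector $u$ violated by fewer than $k$ points. Every covered point satisfies $|(u-u')\cdot\bar p|\le\|u-u'\|_{H^{-1}}\le g$. Thus the returned slab misses $O(d\ell/\varepsilon)$ points. Its width is at most $2(1+g)/t\le(1+\gamma)w^*(P)$. The failure probabilities add up to less than $\beta$.

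*Runtime.* Step 2 takes time $d^{O(d)}\ell^{O(1)}$ by Kannan's shortest vector algorithm [17]. The branching factors are $|V|$, $2\kappa D$ and $\lceil g^{-1/6}\rceil^D$. The last of these is at most $2^{O(d)}\gamma^{-(d-1)/2}$, because $(d+1)/6\le(d-1)/2$. Lemma 7 now gives the bound. ◀

A weaker approximation factor allows time polynomial in the dimension as well.

▶ **Corollary 9.** *If $\tau\le2^{-d}$, an $\varepsilon$-DP algorithm finds in time $n(\ell/\varepsilon)^{O(1)}$, with probability $1-\beta$, a slab of width at most $\ell^{O(1)}w^*(P)$ that misses $O(d\ell/\varepsilon)$ points.*

**Proof.** Apply Theorem 3 with the finer granularity $2^{-D}\tau$. This changes $\ell$ by a constant factor. In the first case of (ii), the LLL algorithm [19] finds a nonzero integer $z$ with $\|z\|^2_{H^{-1}}\le2^{(D-1)/2}(\det H)^{-1/D}<\tau^2$, and we proceed as in Step 2.

In the second case, let $i\le d$ maximize $H_{ii}$, and put $u=He_i/\sqrt{H_{ii}}$. No covered point violates $u$, and its $i$th coordinate is $\sqrt{H_{ii}}$. Every coordinate of $x^*$ has absolute value at most $\sqrt{H_{ii}}\,\|u^*\|_{H^{-1}}\le\ell^{O(1)}\sqrt{H_{ii}}$. So the slab of $u$ has width at most $\ell^{O(1)}w^*(P)$. ◀

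## 4 Computing the Score

**Proof of Lemma 7.** We may assume that $R\ne\emptyset$. Write $Y=\mathrm{out}_S(R)$. A new point enters $S$ with probability $\rho$ and then changes $Y$ by at most $1$, which gives the sensitivity bound. Monotonicity is clear. The upper bound follows from $\mathbb EY\le\rho\,\mathrm{out}_P(R)$.

*Thinning.* For $X\subseteq P$, let $u(X)$ be the lexicographically least vector of $R$ that no point of $X$ violates, if there is one. Then $u(X)=u(J)$ for some $J\subseteq X$ with $|J|\le D$. This follows from Helly's theorem, applied to the constraints of $X$ and the convex set $\{u\in R:u<_{\rm lex}u(X)\}$.

Let $S'$ contain each point of $S$ independently with probability $\theta$. Let $Y'$ be the number of points of $S$ that violate $u(S')$, with $Y'=\infty$ if $u(S')$ does not exist. Always $Y'\ge Y$. Fix $S$, let $O$ be the $Y$ violators of an optimal vector, and choose $J$ as above for $X=S\setminus O$. If $J\subseteq S'\subseteq S\setminus O$, then $u(S')=u(S\setminus O)$. Therefore
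$$\Pr[Y'=Y\mid S]\ge\theta^D(1-\theta)^Y. \tag{2}$$

*Lower bound.* If $\rho=1$ the score equals the capped cost, so let $\rho=K/k$. Condition on a set $S'$ for which $u(S')$ exists. At least $\mathrm{out}_P(R)$ points violate $u(S')$, and none of them is in $S'$. Each lies in $S$ independently with probability at least $\rho(1-\theta)$. Hence
$$\mathbb E(1-\lambda)^{Y'}\le\exp\big(-\lambda(1-\theta)\rho\,\mathrm{out}_P(R)\big).$$

Take $\theta=\lambda^2$ and define $\mu$ by $e^{-\mu}=(1-\lambda)(1-\lambda^2)$, so that $\lambda\le\mu\le\lambda(1+3\lambda)$. Put $y=\rho\,\mathrm{out}^k_P(R)\le K$. The last display and (2) give
$$\mathbb E\,e^{-\mu\min\{Y,K\}}\le\mathbb E\,e^{-\mu Y}+e^{-\mu K}\le2\lambda^{-2D}e^{-\lambda(1-\lambda^2)y}.$$
By Jensen's inequality,
$$\mathbb E\min\{Y,K\}\ge(1-4\lambda)y-3D/\lambda^2\ge y-7\lambda K.$$
Dividing by $\rho$ gives the claim, since $7\lambda=1/(20D)$.

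*Runtime.* Since $\rho k\le K$, only $\min\{Y,K\}$ matters. Take $\theta=1/(K+1)$. When $Y\le K$, (2) shows that $Y'=Y$ with probability $d^{-O(d)}$. So the least value of $\min\{Y',K\}$ over $d^{O(d)}\log(k/\delta)$ thinnings equals $\min\{Y,K\}$, except with probability $(\delta/k)^{C}$ for any desired constant $C$. Each $u(S')$ is found in time $d^{O(d)}n$ by fixed-dimensional linear programming [5]. By Hoeffding's inequality, averaging over $O(k^2\log(1/\delta))$ samples $S$ gives the estimate. ◀

## 5 Private Fattening

This section proves Theorem 3. A coarse stage covers all but $\ell^{O(1)}/\varepsilon$ points, and a fine stage deals with the remainder. Both are analyzed by comparison with a trimmed second-moment matrix, which the algorithm never computes.

▶ **Lemma 10.** *Let $F\succ0$, let $a,b>0$, and let $Q$ be a finite multiset of points. The map*
$$\Phi(A)=F+a\sum_{p\in Q}\min\big\{1,\;b/\|\bar p\|^2_{A^{-1}}\big\}\,\bar p\bar p^\top$$
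*is monotone in the order $\preceq$ and has a fixed point $\bar A$. At most $D/(ab)$ points of $Q$ satisfy $\|\bar p\|^2_{\bar A^{-1}}>b$.*

**Proof.** The weights increase with $A$, so $\Phi$ is monotone. Its iterates from $F$ increase and are bounded by $F+a\sum_p\bar p\bar p^\top$. By continuity they converge to a fixed point. Each point with $\|\bar p\|^2_{\bar A^{-1}}>b$ contributes $ab$ to $\mathrm{tr}(\bar A^{-1}\Phi(\bar A))=D$. ◀

### 5.1 Sampling a Thin Direction

For $N\succ0$, $\alpha\in(0,1]$ and $q_1,\dots,q_m\in\mathbb R^D$, consider the probability density
$$\pi(u)\;\propto\;e^{-\|u\|_N^2/2}\prod_{i=1}^m\Big(1+\frac{(u\cdot q_i)^2}2\Big)^{-\alpha}. \tag{3}$$

▶ **Lemma 11.** *Let $u\sim\pi$.*

*(i) Let $\bar M=F+\alpha\sum_iy_iy_i^\top$, where $0\prec F\preceq N$ and $y_i=c_iq_i$ with $c_i\in[0,1]$. If $\|y_i\|^2_{\bar M^{-1}}\le1/5$ for all $i$, then $\mathbb E\|u\|^2_{\bar M}\le4D$.*

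*(ii) If $b\cdot z\ne0$ and $r>0$, then $\Pr\big[|b\cdot u|\le r|b\cdot z|\big]\le r\big(\|z\|_N^2+\alpha\sum_i(z\cdot q_i)^2\big)^{1/2}$.*

*(iii) $\mathbb E\,uu^\top\preceq N^{-1}$.*

*(iv) If $\|q_i\|^2_{N^{-1}}\le U$ for all $i$, then $\pi$ can be sampled within total variation distance $\delta$ in time $\mathrm{poly}(m,D,1/\alpha,\log(2+U),\log(1/\delta))$.*

**Proof.** Let $\omega_1,\dots,\omega_m$ be independent Gamma variables of shape $\alpha$ and scale $1$, and call their joint law the *prior*. Then $\mathbb Ee^{-\omega_is}=(1+s)^{-\alpha}$. Put
$$M=N+\sum_i\omega_iq_iq_i^\top,\qquad G=M^{-1}.$$
The right side of (3) is the prior expectation of $e^{-\|u\|_M^2/2}$. So we can sample $\pi$ by drawing $\omega$ from the prior reweighted by $(\det M)^{-1/2}$, and then drawing $u\sim\mathcal N(0,G)$. Expectations below refer to this reweighted law. Part (iii) follows from $G\preceq N^{-1}$.

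Under the prior, $\mathbb E[\omega_if(\omega_i)]=\alpha\,\mathbb Ef(\omega_i+s)$, where $s$ is an independent standard exponential variable. Also $\det(M+sq_iq_i^\top)=(1+s\|q_i\|_G^2)\det M$. So under the reweighted law, for every $f\ge0$,
$$\mathbb E[\omega_if(M)]=\alpha\,\mathbb E\Big[f(M+sq_iq_i^\top)\,\big(1+s\|q_i\|_G^2\big)^{-1/2}\Big]. \tag{4}$$

*Part (ii).* Taking $f=1$ gives $\mathbb E\omega_i\le\alpha$. Given $\omega$, the variable $b\cdot u$ is Gaussian with standard deviation $\|b\|_G\ge|b\cdot z|/\|z\|_M$. The probability in question is therefore at most $r\,\mathbb E\|z\|_M\le r(\mathbb E\|z\|_M^2)^{1/2}$.

*Part (i).* Change coordinates so that $\bar M=I$. We must show that $\mathbb E\,\mathrm{tr}\,G\le4D$. We start from the identity
$$\mathrm{tr}\,G=\mathrm{tr}(GMG)=\mathrm{tr}(NG^2)+\sum_i\omega_i\|Gq_i\|^2. \tag{5}$$
Since $N\succeq F$ and $G^2\succeq2G-I$, the first term is at least $2\,\mathrm{tr}(FG)-\mathrm{tr}\,F$.

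For the other terms, apply (4) with $f(M)=\|M^{-1}q_i\|^2$. We have $(M+sq_iq_i^\top)^{-1}q_i=Gq_i/(1+s\|q_i\|_G^2)$, and $\mathbb E_s(1+s\xi)^{-5/2}\ge\mathbb E_se^{-5s\xi/2}=1/(1+\frac52\xi)$ for $\xi\ge0$. Thus
$$\mathbb E\big[\omega_i\|Gq_i\|^2\big]\ge\alpha\,\mathbb E\frac{\|Gq_i\|^2}{1+\frac52\|q_i\|_G^2}\ge\alpha\,\mathbb E\frac{\|Gy_i\|^2}{1+\frac52\|y_i\|_G^2}.$$
For $y_i\ne0$, write $\xi=\|y_i\|_G^2$ and $\nu=\|y_i\|^2\le1/5$. By Cauchy–Schwarz and the inequality $\xi^2/t\ge4\xi-4t$ for $t>0$, the last fraction is at least
$$\frac{\xi^2}{\nu(1+\frac52\xi)}\ge4\xi-4\nu-10\nu\xi\ge2\xi-4\nu.$$
Now take expectations in (5) and use $F+\alpha\sum_iy_iy_i^\top=I$. We get $\mathbb E\,\mathrm{tr}\,G\ge2\,\mathbb E\,\mathrm{tr}\,G-4D$. The expectation is finite by (iii), so (i) follows.

*Part (iv).* In the variables $\theta_i=\ln\omega_i$, the reweighted law has density proportional to $e^{-\phi}$, where
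$$\phi(\theta)=\sum_i\big(e^{\theta_i}-\alpha\theta_i\big)+\tfrac12\ln\det\Big(N+\sum_ie^{\theta_i}q_iq_i^\top\Big).$$
By the Cauchy–Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $\theta$. Its logarithm is therefore convex, and so is $\phi$.

The function $(\det M)^{-1/2}$ is convex in $M$. By Jensen's inequality, the density of the reweighted law relative to the prior is at most
$$\Big(\det\big(N+\alpha\textstyle\sum_iq_iq_i^\top\big)\big/\det N\Big)^{1/2}\le(1+mU)^{D/2}.$$
Under the prior, $\Pr[\theta_i<-s]\le2e^{-\alpha s}$ and $\Pr[\omega_i>s]\le2e^{-s/2}$. Hence, for some $s$ polynomial in the listed parameters, the cube $[-s,\ln s]^m$ carries all but $\delta/2$ of the reweighted law. On this cube,
$$\partial_i\phi=\omega_i-\alpha+\tfrac12\omega_i\|q_i\|_G^2\in[-1,s+1].$$
Fact 5 now applies. ◀

### 5.2 The Coarse Stage

First reduce every multiplicity in $P$ to at most $\lceil\ell^3/\varepsilon\rceil$. This maps neighbors to neighbors or to equal datasets, and it does not change $h$. An ellipsoid that misses fewer than $\ell^3/\varepsilon$ points of the reduced dataset misses the same number of the original one. So we may assume that $P$ is reduced.

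Put $m=\lceil\ell^8/\varepsilon\rceil$ and $\sigma^2=2^{-\ell^2}$. Then $n\le(2/\tau)^d\,m\le4^\ell m$.

**Algorithm 3** (Coarse stage). Set $Q=P$ and $F=0$. For $j=2\ell,\dots,1$, perform the following phase.

1. Let $a=2D/(2^jm)$, and let $\Phi$ be the map of Lemma 10 for $Q$ with parameters $(\sigma^2I,a,1)$. Set $A=\ell^3I$.
2. Repeat $2\ell^2$ times: factor $A=LL^\top$ and set $A\leftarrow\Phi(A)+L(I/4+aZ)L^\top$. Here $Z$ is a fresh symmetric matrix with independent $\mathrm{Lap}(4\ell^4/\varepsilon)$ entries on and above the diagonal.
3. Remove from $Q$ the points with $\|\bar p\|_{A^{-1}}\le1$, and add $A$ to $F$.

If some $A$ is not positive definite, or if $\mathrm{tr}\,F>2\ell^4$ at the end, the whole fattening algorithm stops and outputs $I$.

▶ **Lemma 12.** *Releasing all the matrices of Algorithm 3 is $\varepsilon$-DP. With probability $1-e^{-\ell}$, the algorithm does not stop early, it ends with $|Q|\le m$, every removed point has $\|\bar p\|_{F^{-1}}\le1$, and*
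$$\|u\|_F^2\le\ell^3\big(h(u)^2+\sigma^2\|u\|^2\big)\quad\text{for all }u. \tag{6}$$

**Proof.** *Privacy.* Given the earlier matrices, the sets $Q$ arising from two neighbors differ in at most one point. Each update is a function of $\sum_{p\in Q}v_pv_p^\top+Z$, where $v_p=L^{-1}\bar p/\max\{1,\|L^{-1}\bar p\|\}$. This sum has entrywise $\ell_1$-sensitivity at most $D\le\ell$, and there are $4\ell^3$ updates.

*Utility.* With probability $1-e^{-\ell}$, all noise entries are at most $8\ell^5/\varepsilon$ in absolute value. Then $a\|Z\|\le8/\ell\le1/4$, so the updated matrix lies between $\Phi(A)$ and $\Phi(A)+A/2$.

Suppose that $|Q|\le2^jm$ at the start of phase $j$, and let $\bar A$ be the fixed point of $\Phi$. Initially $A\succeq(1+2D^2)I\succeq\bar A$. By monotonicity, $A\succeq\bar A$ throughout the phase. So at most $D/a=2^{j-1}m$ points survive it, and by induction $|Q|\le m$ at the end.

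Iterating the upper bound shows that the phase ends with $A\preceq3\sigma^2I+2a\sum_{p\in Q}\bar p\bar p^\top$. Hence $\|u\|_A^2\le3\sigma^2\|u\|^2+4Dh(u)^2$. Summing over the phases gives (6), which implies $\mathrm{tr}\,F\le2\ell^4$. Finally, $F$ dominates the last matrix of each phase, which gives the claim about removed points. ◀

### 5.3 The Fine Stage

If $|Q|>m$, keep only its lexicographically first $m$ points. Neighboring inputs now yield sets $Q$ that differ by at most one removal and one addition. Put
$$\Lambda=\ell^{10},\qquad T=\Big\lceil\frac{100\ell}{\ln\Lambda}\Big\rceil,\qquad\alpha=\frac\varepsilon{500\ell}.$$

**Algorithm 4** (One trial of the fine stage). Set $H_0=I$. For $t=0,\dots,T-1$:

1. For $p\in Q$, put $q_p=\bar p\cdot\min\{1,\sqrt\Lambda/\|\bar p\|_{H_t}\}$. Put $N=F+H_t^{-1}/\Lambda$.
2. Draw $u$ from (3), conditioned on $\|u\|^2_{H_t^{-1}}\le\Lambda^3$.
3. Set $H_{t+1}=H_t+uu^\top$.

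Let $v$ be the number of $p\in Q$ with $\|\bar p\|^2_{H_T}>\Lambda$. If $\mathrm{tr}(FH_T)>\Lambda$, reject. Otherwise accept $H_T$ with probability $\min\{1,e^{-\varepsilon(v-5D/\alpha)}\}$.

By Lemma 11(iii), $\mathbb E\|u\|^2_{H_t^{-1}}\le D\Lambda$ before conditioning. So the event in Step 2 has probability at least $1/2$.

Put $M_0=F+\alpha\sum_{p\in Q}\bar p\bar p^\top$, and call $H_t$ *settled* if $H_t^{-1}\preceq\Lambda M_0$.

▶ **Lemma 13.** *Let $F\succ0$, $\mathrm{tr}\,F\le2\ell^4$ and $|Q|\le m$.*

*(i) The matrix $H_T$ is $\varepsilon$-DP as a function of $Q$.*

*(ii) The trial accepts with probability at least $1/2$.*

*(iii) With probability $1-e^{-6\ell}$, either $H_T$ is settled or $\det H_T\ge e^{25\ell}$.*

**Proof.** *Part (i).* On the support of $u$ we have $(u\cdot q_p)^2\le\Lambda^4$. So the factor that one point contributes to (3) lies in $[\Lambda^{-4\alpha},1]$. Each step is therefore $4\alpha\ln\Lambda$-DP, and $4\alpha T\ln\Lambda\le\varepsilon$.

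*Part (ii).* Let $\bar M$ be the fixed point of Lemma 10 for $Q$ with parameters $(F,\alpha,1/5)$. Then $\bar M=F+\alpha\sum_py_py_p^\top$, where
$$y_p=\bar p\cdot\min\big\{1,\;1/(\sqrt5\,\|\bar p\|_{\bar M^{-1}})\big\}.$$
Put $X_t=\mathrm{tr}(\bar MH_t)$, so that $X_0\le2\ell^4+\alpha mD\le\ell^9$.

If $X_t\le\Lambda$, then $H_t\preceq\Lambda\bar M^{-1}$, and hence each $y_p$ is a multiple of $q_p$ by a factor in $[0,1]$. Lemma 11(i) then applies with this same $\bar M$, whatever $H_t$ is. The conditioning costs a factor of at most $2$, so given the past,
$$\mathbb E[X_{t+1}-X_t]=\mathbb E\|u\|^2_{\bar M}\le8D.$$
Stop the process when it first exceeds $\Lambda$. Its expected final value is at most $\ell^9+8DT\le\Lambda/2$. So $X_T\le\Lambda$ with probability at least $1/2$.

In that event $\mathrm{tr}(FH_T)\le\Lambda$ and $H_T\preceq\Lambda\bar M^{-1}$. Lemma 10 then gives $v\le5D/\alpha$, so the trial accepts.

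*Part (iii).* If $H_t$ is not settled, there is a vector $z$ with $\|z\|^2_{H_t^{-1}}=\Lambda$ and $\|z\|^2_{M_0}\le1$. It satisfies $\|z\|_N^2+\alpha\sum_p(z\cdot q_p)^2\le2$. Put $b=H_t^{-1}z$. Then $b\cdot z=\Lambda$ and $|b\cdot u|\le\sqrt\Lambda\,\|u\|_{H_t^{-1}}$. Lemma 11(ii) with $r=\Lambda^{-1/4}$, together with the factor $2$ for conditioning, gives
$$\Pr\big[\|u\|^2_{H_t^{-1}}\le\sqrt\Lambda\big]\le3\Lambda^{-1/4}.$$

Call a step *wasted* if $H_t$ is not settled and this event occurs. The probability that at least $T/2$ steps are wasted is at most
$$2^T(3\Lambda^{-1/4})^{T/2}\le\Lambda^{-T/16}\le e^{-6\ell}.$$
Since $H_t$ increases, if $H_T$ is not settled then no $H_t$ is. Each step that is not wasted then multiplies the determinant by $1+\|u\|^2_{H_t^{-1}}\ge\sqrt\Lambda$. If fewer than $T/2$ steps are wasted, this gives $\det H_T\ge\Lambda^{T/4}\ge e^{25\ell}$. ◀

**Proof of Theorem 3.** Run Algorithm 3, and then repeat Algorithm 4 until a trial accepts. Round the entries of the accepted $H_T$ to the nearest multiples of $1/D$, and divide by $2\Lambda$ to obtain $H$. The rounding error has operator norm at most $1/2$, and $H_T\succeq I$. Hence
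$$\frac{H_T}{4\Lambda}\preceq H\preceq\frac{H_T}\Lambda. \tag{7}$$
Since $H_T\preceq(1+\Lambda^3)^TI=e^{O(\ell)}I$, the output lies in a public set of $e^{O(D^2\ell)}$ symmetric matrices. Purify over this set, and replace the result by $I$ if it is not positive definite.

*Privacy.* Fix the matrices released by the coarse stage, and suppose first that sampling is exact. Adding a point to $Q$ changes the law of $H_T$ by a factor of at most $e^\varepsilon$, by Lemma 13(i). It changes the probability of accepting a given $H_T$ by at most the same factor. So the law of $H_T$ conditioned on acceptance changes by a factor of at most $e^{4\varepsilon}$. Allowing for one removal and one addition, the fine stage is $8\varepsilon$-DP.

To implement it, use Lemma 11(iv) with $U=\Lambda^2$, and perform the conditioning in Step 2 by rejection. Both this rejection loop and the loop over trials succeed with probability at least $1/2$ per attempt, on every input. Cut both off after $(\ell/\varepsilon)^{O(1)}$ attempts, and output $I$ if a limit is reached. The result is within total variation distance $\delta$ of the exact algorithm, so Fact 4 applies. Composition with Lemma 12 gives $O(\varepsilon)$-DP.

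*Utility.* Assume the conclusions of Lemma 12. An accepted matrix satisfies $H_T\preceq\Lambda F^{-1}$, so by (7) every removed point is covered. By Lemma 13(ii), conditioning on acceptance at most doubles probabilities. Hence, except with probability $2e^{-\ell}$, at most $5D/\alpha+\ell/\varepsilon=O(d\ell/\varepsilon)$ points of $Q$ are not covered. This is less than $\ell^3/\varepsilon$, which proves (i).

The conclusion of Lemma 13(iii) holds for the accepted trial except with probability $2e^{-6\ell}$. Suppose that $\det H\le(D/\tau^2)^D$. By (7),
$$\ln\det H_T\le D\ln4+10D\ln\ell+D\ln(D/\tau^2)\le24\ell,$$
so $H_T$ is settled. Using (6) and $\ell^3+\alpha m\le\ell^8$, we get
$$\|u\|^2_{H_T^{-1}}\le\Lambda\|u\|^2_{M_0}\le\ell^{18}\big(h(u)^2+\sigma^2\|u\|^2\big).$$
Since $H_T\succeq I$ and $\det H_T\le e^{24\ell}$, we have $\|u\|^2\le e^{24\ell}\|u\|^2_{H_T^{-1}}$. Because $\ell^{18}\sigma^2e^{24\ell}\le1/2$, the last term can be absorbed into the left side. By (7),
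$$\|u\|^2_{H^{-1}}\le8\ell^{28}h(u)^2\le\ell^{30}h(u)^2,$$
which proves (ii). The total failure probability is $O(e^{-\ell})\le\beta/4$.

*Runtime.* The coarse stage takes time $n\ell^{O(1)}$. The fine stage works with at most $m$ points and takes time $(\ell/\varepsilon)^{O(1)}$. ◀

## 6 Lower Bounds

**Proof of Theorem 2.** We may take $\Delta$ and $\Delta'$ to be integers. Let $M=\lfloor1/(4d\tau)\rfloor$, which is at least $\tau^{-1/2}$ when $c$ is small. We use integer points of $[-2dM,2dM]^d$, which embed in $\mathcal G$ by translation and scaling. Put $b_i=Me_i-e_{i+1}$ for $1\le i<d$.

*Part (a).* The $b_i$ span the hyperplane orthogonal to $\nu=(1,M,\dots,M^{d-1})$, and $\|\sum_i\lambda_ib_i\|\ge(M-1)\|\lambda\|$ for all $\lambda\in\mathbb R^{d-1}$. Let $P_0$ contain $\Delta+1$ copies of each point $\pm2d\,b_i$, and put $r=\sqrt d\,(M-1)$. The convex hull of $P_0$ contains the ball of radius $2r$ about the origin in $\nu^\perp$.

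For an integer $1\le j<M^d$, let $q_j$ be its vector of base-$M$ digits. Then $\|q_j\|\le r$, and $q_j$ is at distance $\eta_j=j/\|\nu\|\le r$ from $\nu^\perp$. Let $P_j$ consist of $P_0$ and $\Delta+1$ copies of $q_j$.

The hull of $P_0$ contains the ball of radius $r$ in $\nu^\perp$ about the projection of $q_j$. So in a direction at angle $\varphi\le\pi/2$ to $\nu$, the set $P_j$ has extent at least $\eta_j\cos\varphi+r\sin\varphi\ge\eta_j$. Its width is therefore exactly $\eta_j$. Deleting $\Delta$ points does not change its support, so a correct output on $P_j$ lies in $[\eta_j,(1+\gamma)\eta_j]$.

Start from $j=\lceil M^{d/2}\rceil\ge1/\gamma$, and repeatedly replace $j$ by $\lfloor(1+\gamma)j\rfloor+1\le(1+2\gamma)j$. Before $j$ reaches $M^d$, this yields $J=\Omega(d\log(1/\tau)/\gamma)$ disjoint intervals, none of which contains $0$. On $P_0$ the only correct output is $0$. Group privacy gives
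$$\beta\ge J(1-\beta)e^{-\varepsilon(\Delta+1)},\qquad\text{so}\qquad\Delta+1\ge\frac1\varepsilon\ln\frac J{2\beta}.$$
For small $c$ the right side is at least $2$, and (a) follows.

*Part (b).* Let $n=\max\{4\Delta',8d\}$. There are $v_1,\dots,v_n\in\{0,1\}^{d-1}$ such that every nonzero affine form over $\mathbb F_2$ vanishes on fewer than $3n/4$ of them. Indeed, by Hoeffding's inequality a random choice fails with probability at most $2^de^{-n/8}<1$. Any $3n/4$ of these points affinely span $\mathbb R^{d-1}$. Otherwise an integer affine form with coprime coefficients would vanish on them, and it would be nonzero modulo $2$.

Let $f=\lceil d/2\rceil$. For each $j$ with $f<j\le d$, choose a vector $a_j$ whose first $f$ entries lie in $\{0,\dots,M-1\}$ and whose other entries are $0$. The $d-1$ vectors
$$b_1,\dots,b_{f-1},\quad e_{f+1}-a_{f+1},\dots,e_d-a_d$$
are linearly independent. They span the hyperplane with normal
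$$(1,M,\dots,M^{f-1},n_{f+1},\dots,n_d),$$
where $n_j$ is the integer whose base-$M$ digits are $a_j$. So the $M^{f(d-f)}$ choices give distinct hyperplanes.

For each choice, form the dataset of the $n$ linear combinations of these vectors with coefficient vectors $v_1,\dots,v_n$. Its entries are at most $dM$ in absolute value, and its width is $0$. Only one hyperplane contains all but $\Delta'\le n/4$ of its points, namely the one spanned above.

Any two of these datasets differ by at most $2n$ additions and removals. Group privacy gives $1\ge\frac12M^{f(d-f)}e^{-2\varepsilon n}$. Since $f(d-f)\ge d^2/5$, we obtain $n=\Omega(d^2\log(1/\tau)/\varepsilon)$. For small $c$ this exceeds $8d$, so $n=4\Delta'$. ◀

## 7 Open Problems

First, can the factor $d^{O(d)}$ in Theorem 1 be reduced to $2^{O(d)}$ without losing more points? Apart from the construction of $V$, it comes only from the scores and the shortest vector computation. Second, our bounds for slabs match only when $\tau\le c/d^2$ and $\gamma\beta\ge\tau^d$. We do not know whether the term $\frac d\varepsilon\log\frac1{\gamma\beta}$ is necessary outside this range. Finally, the approximation factor in Corollary 9 is a large power of $\ell$. How small can it be made in polynomial time with the same number of outliers?
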